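# Tight Estimation Error Bounds for Gradient-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GPOMDP algorithm uses one sample path to estimate a discounted approximation to the performance gradient of a partially observable Markov decision process (POMDP). Bartlett and Baxter proved that its estimation error after $n$ steps is at most of order $H\sqrt{\tau/n}\,\ln n$, where $H$ is the time constant of the algorithm and $\tau$ is the mixing time of the observed scores and rewards. We improve this to $\sqrt{H\tau\ln(eH)/n}$, and show that under their hypothesis no algorithm does better. The upper and lower bounds match up to absolute constants, including their dependence on the dimension, the confidence level and the truncation length. We also show that the logarithm disappears if the hidden state mixes, and becomes a power of $H$ under polynomial mixing.

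## 1 INTRODUCTION

In many reinforcement learning problems, an agent must improve its behaviour without seeing the state of its environment. The usual model is a POMDP with finitely many states, observations and actions. At time $t$ the state $X_t$ generates a reward $R_t=r(X_t)$ and a random observation $Y_t$. The agent takes action $U_t=u$ with probability $\mu_u(\theta,Y_t)$, where $\theta\in\mathbb R^d$. The next state is drawn from a distribution that depends on $X_t$ and $U_t$. The agent seeks to increase the long-term average reward $\eta(\theta)$ by gradient ascent.

Baxter and Bartlett's GPOMDP algorithm [3] correlates the rewards with a discounted sum of the past *scores*
$$\nabla_t=\frac{\nabla\mu_{U_t}(\theta,Y_t)}{\mu_{U_t}(\theta,Y_t)}.$$
Its output $\Delta$ converges to a vector $\nabla_\beta\eta$, which approaches $\nabla\eta$ as the discount factor $\beta$ approaches one. It is therefore important to know how the *estimation error* $\|\Delta-\nabla_\beta\eta\|_\infty$ grows with the time constant $H=1/(1-\beta)$.

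Bartlett and Baxter [2, Theorem 14 and Corollary 16] bounded this error without any condition on the mixing time of the hidden state. They required only that the windows
$$S_t^k=(\nabla_t,R_{t+1},\dots,R_{t+k})$$
mix exponentially, with time constant $\tau$. For scores bounded by $B$ and rewards bounded by $C$, they showed that after a burn-in period and $n$ further steps, with probability $1-\delta$, the error is of order at most
$$BCH\left(\beta^k+\sqrt{\frac{\tau}{n}}\,\ln\frac{nd}{\delta}\right).\tag{1}$$
As we explain in Section 2, this is informative only when $H=O(\tau)$.

In this paper, we replace (1) in that range by
$$BC\sqrt H\left(\beta^k+\sqrt{\frac{\tau\,\bigl(\ln(d/\delta)+\ln H\,\ln(1/\delta)\bigr)}{n}}\right).\tag{2}$$
The algorithm is the same, the hypothesis is weaker, and no burn-in is needed. The sample size required for a given accuracy thus falls from quadratic in $H$ to order $H\ln H$. We also prove that, for $k\le\tau/4$, every term of (2) is necessary for every algorithm, until the bound reaches the trivial level $BC\sqrt H$.

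The factor $\ln H$ is the cost of assuming that only the observed windows mix. A hidden variable can reverse a gradient of size $\sqrt H$ while changing the distribution of a window by only $1/\sqrt H$. It can therefore persist for order $\tau\ln H$ steps without violating the hypothesis. If the state itself mixes, this factor is absent. If the windows mix at the polynomial rate $(\tau/j)^\alpha$, with $\alpha>1/2$, the error for fixed $d$ and $\delta$ is of order $H^{1/2+1/(4\alpha)}\sqrt{\tau/n}$, apart from truncation. This is again optimal, and it is smaller than (1).

Other authors have studied the variance of such estimates. Greensmith, Bartlett and Baxter [6] analysed GPOMDP with reward baselines, and Glynn and Olvera-Cravioto [5] proved limit theorems for centred likelihood ratio estimates. The closest result is due to Johari, Peng and Xing [8, Theorem 1], and is extended in [1]. They consider an undiscounted reward window of length $H$, binary actions chosen by independent coin flips, and possibly time-varying transition kernels, each of which contracts total variation by a factor $1-1/\tau$. They bound the variance by $O(H(H+\tau)/n)$, show that the $H^2$ term is attained, and introduce a reward-corrected variant. Our bound for a mixing state is a sub-Gaussian counterpart of that variance bound, for general policies. Their hypothesis concerns the whole state, so it does not cover the setting of (1).

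Section 2 gives the assumptions and the inequalities that we use, and Section 3 describes the algorithm. Section 4 proves the upper bounds. Section 5 gives lower bounds for all algorithms, and Section 6 gives lower bounds for GPOMDP when $H\ge\tau$.

## 2 ASSUMPTIONS, DEFINITIONS AND PRELIMINARY RESULTS

We fix $\theta$ and an arbitrary distribution for $X_0$.

**Assumption 1.** *The Markov chain $\{X_t\}$ is irreducible and aperiodic.*

**Assumption 2.** *The policy is differentiable in $\theta$, with $|\partial\mu_u(\theta,y)/\partial\theta_i|\le B\mu_u(\theta,y)$ for all $u,y,i$. The rewards satisfy $|r(x)|\le C$ for all $x$.*

These assumptions hold throughout. We write $\pi$ for the stationary distribution and $\mathbf E_\pi$ for expectation when $X_0\sim\pi$. Let
$$\mathcal F_t=\sigma(\nabla_0,R_1,\dots,\nabla_{t-1},R_t),$$
which is trivial for $t\le0$, and let $\mathbf E_t=\mathbf E(\cdot\mid\mathcal F_t)$. Since $\sum_u\nabla\mu_u=0$, the scores are martingale differences: $\mathbf E_t\nabla_t=0$.

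We use $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$, which is half the distance used in [2].

**Definition 3.** *For $1\le k\le\infty$, let $\varphi_k(j)$ be the supremum, over $t\ge0$ and histories of positive probability, of the total variation distance between the law of $S^k_{t+j}$ given $\mathcal F_t$ and its stationary law. For a positive integer $\tau$, we consider three conditions.*

- **(E)** *Exponential mixing of windows: $\varphi_k(j)\le e^{-\lfloor j/\tau\rfloor}$ for all $j\ge0$.*
- **(S)** *Mixing of the state: from every start state, the law of $X_j$ is within $e^{-\lfloor j/\tau\rfloor}$ of $\pi$, for all $j\geq 0$.*
- **(P)** *Polynomial mixing of windows: $\varphi_k(j)\le(\tau/j)^\alpha$ for all $j\ge1$, where $\alpha>1/2$.*

By the Markov property, (S) implies (E) with $k=\infty$, for every initial distribution.

The hypothesis behind (1) is (E) with $\mathcal F_t$ replaced by the larger $\sigma$-field $\sigma(S_s^k:s\le t)$. We call this (E) *with lookahead*. It implies (E).

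Unless the reward is constant, lookahead also forces $\tau\ge k$. Indeed, $S_t^k$ and $S^k_{t+k-1}$ share a reward, and some value of that reward has stationary probability in $(0,1/2]$. Since $\beta^k\ge1/2$ when $H\ge2k$, the bound (1) is of the trivial order $BCH$ unless $H<2\tau$. The same overlap shows that the window mixing time $O(\tau\ln k)$ stated in [2, Lemma 17] cannot hold in general. We do not use that lemma.

Throughout, $0<\delta\le1/4$ and
$$L=\ln(d/\delta),\qquad \ell=\ln(1/\delta),\qquad h=\min\{\lceil H\rceil,\tau\}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants. Under (P), these constants may depend on $\alpha$.

We need three known inequalities. The first is Azuma's inequality with predictable scales, which follows from the usual exponential supermartingale. For the moment criterion, see [13, Proposition 2.5.2].

**Lemma 4.** *Let $\xi_i$ be real martingale differences. Suppose that the conditional expectation of $e^{\lambda\xi_i}$ given the past is at most $e^{\lambda^2\sigma_i^2/2}$ for all $\lambda$, where $\sigma_i$ is predictable. Then*
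$$\Pr\Bigl(\bigl|\textstyle\sum_i\xi_i\bigr|\ge x,\ \sum_i\sigma_i^2\le v\Bigr)\le2e^{-x^2/(2v)}.$$
*The hypothesis holds if $|\xi_i|\le\sigma_i$. It holds with a constant multiple of $\sigma_i$ if the conditional $L_p$ norm of $\xi_i$ is at most $\sigma_i\sqrt p$ for all $p\ge2$.*

**Theorem 5 (Pinelis [11, Theorem 3.5]).** *Let $\xi_i$ be martingale differences in a Euclidean space, with $\|\xi_i\|_2\le\sigma_i$ for constants $\sigma_i$, and put $v=\sum_i\sigma_i^2$. Then*
$$\Pr\bigl(\|\textstyle\sum_i\xi_i\|_2\ge x\bigr)\le2e^{-x^2/(2v)}.$$
*Consequently, $\|\sum_i\xi_i\|_2$ has $L_p$ norm $\lesssim\sqrt{pv}$ for $p\ge2$.*

**Theorem 6 (Hsu, Kakade and Zhang [7, Theorem 1]).** *Suppose a random vector $\xi$ satisfies $\mathbf Ee^{a'\xi}\le e^{\|a\|_2^2/2}$ for all $a$. For any fixed matrix $A$ and $x>0$, with probability at least $1-e^{-x}$,*
$$\|A\xi\|_2\le\|A\|_F+\|A\|_{\rm op}\sqrt{2x}.$$

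This form follows from theirs because $\operatorname{tr}((A'A)^2)\le\|A\|_F^2\|A\|_{\rm op}^2$. It applies to any vector of martingale differences bounded by one. Recall also that $\|A\|^2_{\rm op}$ is at most the largest absolute row sum times the largest absolute column sum.

## 3 THE GPOMDP ALGORITHM

The version of GPOMDP in [2] waits for $n_1$ steps, collects scores for $n_2$ steps, and then collects rewards for $n_3$ more steps. Discarding the first $n_1$ steps preserves each condition of Definition 3, so we may take $n_1=0$. We put $n=n_2$ and $N=n+n_3$, where $n_3\ge0$ is arbitrary.

The algorithm maintains the trace
$$z_t=\sum_{0\le s<\min\{t,n\}}\beta^{t-s-1}\nabla_s.$$
With a baseline $b$ subtracted from the rewards, it returns
$$\Delta(b)=\frac1n\sum_{t=1}^Nz_t(R_t-b)=\frac1n\sum_{s=0}^{n-1}\nabla_s\sum_{t=s+1}^N\beta^{t-s-1}(R_t-b).\tag{3}$$
The estimate of [2] is $\Delta=\Delta(0)$. We also consider the centred estimate $\bar\Delta=\Delta(\bar R)$, where $\bar R=n^{-1}\sum_{t=1}^nR_t$. Both have the target
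$$\nabla_\beta\eta=\mathbf E_\pi\sum_{j\ge1}\beta^{j-1}\nabla_0R_j.$$

## 4 CONVERGENCE RATE

**Theorem 7.** *For every $n\geq 1$, each of the following bounds holds with probability at least $1-\delta$.*

*Under* (E),
$$\|\Delta-\nabla_\beta\eta\|_\infty\lesssim BC\left(\sqrt h\,\beta^k+\sqrt{\frac{H(H+\tau)L+h\tau\ell\ln h}{n}}\right).$$

*Under* (S),
$$\|\Delta-\nabla_\beta\eta\|_\infty\lesssim BC\sqrt{\frac{H(H+\tau)L}{n}}.$$

*Under* (P),
$$\|\Delta-\nabla_\beta\eta\|_\infty\lesssim BC\left(\sqrt H\,\beta^k+\sqrt{\frac{H\,(H+\tau H^{1/(2\alpha)})\,L}{n}}\right).$$

*If $n\ge HL$, the first two bounds also hold for $\bar\Delta$, with $H+\tau$ replaced by $\tau$.*

For $H=O(\tau)$, the first bound is (2). The proof cuts the path into blocks, compares each block with its conditional mean, and then shows that these conditional means average out.

By scaling, assume $B=C=1$. Under (S), take $k=\infty$. Under (P), and in this section only, redefine $h=\lceil H\rceil$. In every case $h\le2H$.

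Put $\rho_t=R_t-\eta$. Let $\psi(j)=6e^{-j/\tau}$ under (E) or (S), and $\psi(j)=2$ under (P). Since $R_t$ is a component of $S^k_{t-1}$, for $j\ge0$ we have
$$|\mathbf E_r\rho_{r+j}|\le\psi(j),\qquad \beta^j\psi(j)\le6e^{-j/h}.\tag{4}$$
For a set $J$ of pairs $(s,t)$ with $s<t$, write
$$T(J)=\sum_{(s,t)\in J}\beta^{t-s-1}\nabla_s\rho_t.$$
The first lemma shows that cancellation among the scores makes a block contribute order $h^{3/2}$, rather than $h^2$.

**Lemma 8.** *Let $c,q\ge0$ be integers, and suppose that every $(s,t)\in J$ has $ch\le s<(c+1)h$ and $t-s>q$. Then for $a\in\mathbb R^d$ and $r\le ch$,*
$$|a'\mathbf E_rT(J)|\lesssim\beta^qh^{3/2}\max_{ch\le s<(c+1)h}\bigl(\mathbf E_r(a'\nabla_s)^2\bigr)^{1/2}.$$
*Moreover, conditionally on $\mathcal F_{ch}$, each coordinate of $\mathbf E_{(c+1)h}T(J)$ has $L_p$ norm $\lesssim h^{3/2}\sqrt p$ for all $p\ge2$.*

*Proof.* The vector $y_t=\sum_{s:(s,t)\in J}\beta^{t-s-1}\nabla_s$ is $\mathcal F_{(c+1)h}$-measurable. Writing $i=t-(c+1)h$, we obtain
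$$|a'\mathbf E_{(c+1)h}T(J)|\le\sum_t|a'y_t|\,\psi(\max\{i,0\}).$$
Here $y_t=0$ unless $i>q-h$. The coefficients of the scores in $y_t$ have Euclidean norm at most $w_i=\sqrt h\,\beta^{\max\{q,i\}}$. Since $\psi$ is nonincreasing, (4) gives
$$\sum_{i>q-h}w_i\,\psi(\max\{i,0\})\le\sqrt h\,\beta^q\Bigl(6h+\sum_{j\ge1}\beta^j\psi(j)\Bigr)\lesssim\beta^qh^{3/2}.$$
Orthogonality of martingale differences gives $\mathbf E_r|a'y_t|\le w_i\max_s(\mathbf E_r(a'\nabla_s)^2)^{1/2}$, which proves the first claim. By Theorem 5, each coordinate of $y_t$ has conditional $L_p$ norm $\lesssim w_i\sqrt p$. Minkowski's inequality proves the second claim. □

Define
$$\Sigma=\mathbf E_\pi\nabla_0\nabla_0',\qquad g_k=\mathbf E_\pi\sum_{j=1}^k\beta^{j-1}\nabla_0\rho_j,$$
so that $g_\infty=\nabla_\beta\eta$. Apply Lemma 8 with $r=0$ to the pairs of a full block with $t-s\le k$, and to those with $t-s>k$. Letting $c\to\infty$ and using Assumption 1 gives
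$$|a'g_k|\lesssim\sqrt h\,\|\Sigma^{1/2}a\|_2,\qquad\|\nabla_\beta\eta-g_k\|_\infty\lesssim\sqrt h\,\beta^k,\qquad\|\nabla_\beta\eta\|_\infty\lesssim\sqrt h.\tag{5}$$

Let $K=\lceil n/h\rceil$. For $0\le c<K$, let $I_c=\{s:ch\le s<\min\{(c+1)h,n\}\}$, and define
$$T_c=T(\{s\in I_c,\ s<t\le N\}),\qquad Q_c=T(\{s\in I_c,\ s<t\le s+k\}),\qquad\Gamma_c=\mathbf E_{ch}Q_c.$$
Thus $n\Delta(\eta)=\sum_cT_c$. We shall use the facts that $1/(1-\beta^h)\lesssim H/h$, and that $Kh\le3n$ when $n\ge H$.

**Lemma 9.** *If $n\ge HL$, then with probability at least $1-\delta/4$,*
$$\Bigl\|n\Delta(\eta)-\sum_c\Gamma_c\Bigr\|_\infty\lesssim\sqrt{nHhL}+n\sqrt h\,\beta^k.$$

*Proof.* We have
$$T_c-Q_c=T(\{s\in I_c,\ t>s+k\})-T(\{s\in I_c,\ t>N\}).$$
Apply Lemma 8 to these terms, with $q=k$ and $q=\max\{N-(c+1)h,0\}$ respectively. Summing over $c$,
$$\sum_c\|\mathbf E_{ch}T_c-\Gamma_c\|_\infty\lesssim h^{3/2}\Bigl(K\beta^k+\frac Hh\Bigr)\lesssim n\sqrt h\,\beta^k+\sqrt{nHh}.$$

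It remains to bound $\sum_c(T_c-\mathbf E_{ch}T_c)$. Fix one coordinate. Set $T_c=0$ for $c\ge K$, and let $D_i=\mathbf E_{(i+1)h}-\mathbf E_{ih}$. The sum in question is the sum of finitely many martingale differences
$$\xi_i=D_i\sum_{c\le i}T_c=D_iT_i+z_{ih}\,D_i\sum_{t=ih+1}^N\beta^{t-ih}\rho_t.$$
By (4), the last term has magnitude $\lesssim h|z_{ih}|$. Together with the second part of Lemma 8, this shows that Lemma 4 applies with
$$\sigma_i^2\lesssim h^3\,1\{i<K\}+h^2z_{ih}^2.$$

The matrix mapping $(\nabla_s)_{s<n}$ to $(z_{ih})_i$ has entries in $[0,1]$, row sums at most $H$, and column sums $\lesssim H/h$. Its squared Frobenius norm is thus $\lesssim nH/h$, and its squared operator norm is $\lesssim H^2/h$. By Theorem 6, with probability at least $1-\delta/(8d)$,
$$\sum_i\sigma_i^2\lesssim nh^2+nHh+H^2hL\lesssim nHh.$$
Lemma 4 and a union bound over the coordinates finish the proof. □

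Next we consider how well $Q_c$ can be predicted from the more distant past. Under (E), part of the prediction can survive for order $\tau\ln h$ steps. That part lies in a fixed ellipsoid, which is why $\ln h$ does not multiply $\ln d$ in Theorem 7.

**Lemma 10.** *For $0\le m\le c<K$, there are $\mathcal F_{(c-m)h}$-measurable vectors $u_{c,m},v_{c,m}$ such that*
$$\mathbf E_{(c-m)h}Q_c-|I_c|g_k=\Sigma^{1/2}u_{c,m}+v_{c,m},$$
$$\|u_{c,m}\|_2\lesssim h^{3/2}f_2(mh),\qquad\|v_{c,m}\|_\infty\lesssim h^{3/2}f_\infty(mh),$$
*where the nonincreasing functions $f_2,f_\infty$ are as follows.*

| Condition | $f_2(j)$ | $f_\infty(j)$ |
|---|---|---|
| (E) | $1\{j<2\tau\ln h\}$ | $e^{-j/(4\tau)}$ |
| (S) | $0$ | $e^{-j/\tau}$ |
| (P) | $0$ | $\min\{1,\sqrt H(\tau/j)^\alpha\}$ |

*Proof.* Put $j=mh$, $r=(c-m)h$ and $x=\mathbf E_rQ_c-|I_c|g_k$.

Under (P), Lemma 8 and (5) give $\|x\|_\infty\lesssim h^{3/2}$. Also, $Q_c$ is a sum over $s\in I_c$ of functions of $S_s^k$ bounded by $2H$. Hence $\|x\|_\infty\lesssim hH(\tau/j)^\alpha$, and the claim follows.

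Under (S), Lemma 8 holds from every start state. So $\mathbf E(Q_c\mid X_{ch})$ is a function of the state with coordinates $O(h^{3/2})$, and its mean under $\pi$ is $|I_c|g_k$. Conditioning on $X_r$ gives $\|x\|_\infty\lesssim h^{3/2}e^{-j/\tau}$.

Under (E), suppose first that $j\ge2\tau\ln h$. For $s\in I_c$ and $1\le i\le k$,
$$\|\mathbf E_r\nabla_s\rho_{s+i}-\mathbf E_\pi\nabla_0\rho_i\|_\infty\lesssim\min\{e^{-j/\tau},e^{-i/\tau}\}\le e^{-j/(2\tau)}e^{-i/(2\tau)}.$$
The first entry of the minimum comes directly from (E). For the second, conditioning on $\mathcal F_{s+1}$ bounds $\|\mathbf E_r\nabla_s\rho_{s+i}\|_\infty$ by $\psi(i-1)$, and letting $s\to\infty$ gives the same bound for the stationary term. Since $\sum_i\beta^{i-1}e^{-i/(2\tau)}\lesssim h$, we get
$$\|x\|_\infty\lesssim h^2e^{-j/(2\tau)}\le h^{3/2}e^{-j/(4\tau)}.$$

Now suppose that $j<2\tau\ln h$. For $s\ge ch$, (E) gives
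$$\mathbf E_r(a'\nabla_s)^2\le a'\Sigma a+e^{-\lfloor j/\tau\rfloor}\|a\|_1^2.$$
By Lemma 8 and (5), there is an absolute constant $\kappa$ such that, for all $a$,
$$a'x\le\kappa h^{3/2}\bigl(\|\Sigma^{1/2}a\|_2+e^{-j/(2\tau)}\|a\|_1\bigr).$$
The right side is the support function of the compact convex set
$$\bigl\{\Sigma^{1/2}u+v:\ \|u\|_2\le\kappa h^{3/2},\ \|v\|_\infty\le\kappa h^{3/2}e^{-j/(2\tau)}\bigr\}.$$
By the separating hyperplane theorem, $x$ belongs to this set. Since $\mathcal F_r$ is finite, we can choose $u$ and $v$ on each of its atoms. □

We sum the $\Gamma_c$ with a dyadic martingale decomposition, in the manner of Peligrad, Utev and Wu [10]. Dede [4] applied that method in Hilbert spaces. Here we use it in two norms at once.

**Lemma 11.** *If $n\ge H$, then with probability at least $1-\delta/4$,*
$$\Bigl\|\sum_c\Gamma_c-ng_k\Bigr\|_\infty\lesssim h\sqrt{nL}+\sqrt{nh}\sum_{j\in\{h,2h,4h,\dots\}}\sqrt j\,\bigl(f_2(j)\sqrt\ell+f_\infty(j)\sqrt L\bigr).$$

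*Proof.* Telescoping gives
$$\Gamma_c-\mathbf E\Gamma_c=(\Gamma_c-\mathbf E_{(c-1)h}\Gamma_c)+\sum_{\substack{m\in\{1,2,4,\dots\}\\ m<c}}(\mathbf E_{(c-m)h}-\mathbf E_{(c-2m)h})Q_c.$$
As $c$ varies, the first terms are martingale differences with coordinates $O(h^{3/2})$. By Lemma 4, their sum has sup norm $\lesssim h\sqrt{nL}$ with probability at least $1-\delta/12$.

Fix $m<K$, and put $j=mh$. By Lemma 10, the term with index $m$ equals $\Sigma^{1/2}\tilde u_{c,m}+\tilde v_{c,m}$, where a tilde means that the conditional mean given $\mathcal F_{(c-2m)h}$ has been subtracted. As $c$ runs through a residue class modulo $m$, both $\tilde u_{c,m}$ and $\tilde v_{c,m}$ are martingale difference sequences, with at most $2K/m$ terms.

Theorem 5 and Minkowski's inequality over the $m$ classes show that $\|\sum_c\tilde u_{c,m}\|_2$ has $L_p$ norm
$$\lesssim\sqrt{pKm}\,h^{3/2}f_2(j)\lesssim\sqrt{pnhj}\,f_2(j).$$
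The same bound, with $f_\infty$, holds for each coordinate of $\sum_c\tilde v_{c,m}$.

Sum these norm bounds over $m$, and apply Markov's inequality with failure probability $\delta/12$ for each part. For the $\tilde v$ part, take $p\asymp L$ and a union bound over the coordinates. For the $\tilde u$ part, take $p\asymp\ell$. This part needs no union bound, because $\Sigma_{ii}\le1$ implies $\|\Sigma^{1/2}u\|_\infty\le\|u\|_2$.

Finally, Lemma 10 with $m=c$ gives
$$\|\mathbf E\Gamma_c-|I_c|g_k\|_\infty\lesssim h^{3/2}(f_2+f_\infty)(ch).$$
The index $c=0$ contributes $O(h^{3/2})=O(h\sqrt n)$. For each dyadic $m<K$, the indices $m\le c<2m$ contribute $\lesssim mh^{3/2}(f_2+f_\infty)(mh)$. Since $m\le\sqrt{Km}$, these terms are also within the stated bound. □

*Proof (of Theorem 7).* Suppose first that $n\ge HL$. Under (E) or (S), the dyadic sums in Lemma 11 satisfy
$$\sum_j\sqrt j\,f_\infty(j)\lesssim\sqrt\tau,\qquad\sum_j\sqrt j\,f_2(j)\lesssim\sqrt{\tau\ln h},$$
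and the second vanishes under (S). Under (P), $f_\infty(j)=\min\{1,(j_0/j)^\alpha\}$ with $j_0=\tau H^{1/(2\alpha)}$. Since $\alpha>1/2$, the first sum is then $\lesssim\sqrt{j_0}$.

Lemmas 9 and 11 and Inequality (5) now give all three bounds for $\Delta(\eta)$. Under (E) and (S) we have $hH+h\tau\le3H\tau$, so the first two hold for $\Delta(\eta)$ with $\tau$ in place of $H+\tau$.

By (3), $\Delta(b)-\Delta(\eta)$ is $(\eta-b)/n$ times a sum of $n$ scores with fixed coefficients in $[0,H]$. So with probability at least $1-\delta/4$, simultaneously for all $b$,
$$\|\Delta(b)-\Delta(\eta)\|_\infty\lesssim|\eta-b|\,H\sqrt{L/n}.$$
Taking $b=0$ proves the bounds for $\Delta$.

For $\bar\Delta$, consider the martingale $\mathbf E_{i\tau}\sum_{t=1}^n\rho_t$, for $i\ge0$. By (4), its initial value and each of its $\lceil n/\tau\rceil$ increments are $O(\min\{n,\tau\})$. Thus $|\bar R-\eta|\lesssim\sqrt{\tau L/n}$ with probability at least $1-\delta/4$. On the last two events,
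$$\|\bar\Delta-\Delta(\eta)\|_\infty\lesssim\sqrt{\frac{HL}n}\sqrt{\frac{H\tau L}{n}}.\tag{6}$$
Since $n\ge HL$, the bounds for $\bar\Delta$ follow.

Finally, suppose that $n<HL$. In each coordinate,
$$n|\Delta|\le\sqrt n\,\Bigl(\sum_{t\le n}z_t^2\Bigr)^{1/2}+H|z_n|.$$
With probability at least $1-\delta/d$, Theorem 6 and Lemma 4 give both $(\sum_{t\le n}z_t^2)^{1/2}\lesssim\sqrt{nH}+H\sqrt L\lesssim H\sqrt L$ and $|z_n|\lesssim\sqrt{nL}$. Hence $\|\Delta\|_\infty\lesssim H\sqrt{L/n}$ with probability at least $1-\delta$. By (5), $\|\nabla_\beta\eta\|_\infty\lesssim\sqrt H\le H\sqrt{L/n}$, which completes the proof. □

## 5 LOWER BOUNDS FOR ALL ALGORITHMS

An *estimator* is any function, possibly randomized, of $(Y_t,U_t,R_t)_{0\le t\le n}$. It may know the policy and all of the parameters $\beta,\tau,k,\alpha,B,C,\delta$. From now on $h=\min\{\lceil H\rceil,\tau\}$ in every case.

**Theorem 12.** *Let $\tau\ge48$, or $\tau\ge16(\alpha+2)$ in the case of* (P). *Put $\zeta=\beta^k$ if $k\le\tau/4$, and $\zeta=0$ otherwise. For every estimator and each condition below, there is a POMDP satisfying that condition on which, with probability greater than $\delta$, the sup norm error in estimating $\nabla_\beta\eta$ is at least a constant times*
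$$\begin{aligned}
&BC\sqrt h\,\min\Bigl\{1,\ \zeta+\sqrt{\tau(L+\ell\ln h)/n}\Bigr\}&&\text{under (E)},\\
&BC\sqrt h\,\min\Bigl\{1,\ \sqrt{\tau L/n}\Bigr\}&&\text{under (S)},\\
&BC\sqrt h\,\min\Bigl\{1,\ \zeta+\sqrt{\tau(L+\ell h^{1/(2\alpha)})/n}\Bigr\}&&\text{under (P)}.
\end{aligned}$$
*If $k\le\tau/4$, the POMDP in the first case satisfies* (E) *with lookahead.*

This determines the best possible bound under the hypothesis of [2, Theorem 14].

**Corollary 13.** *Let $\tau\ge\max\{48,4k\}$. For all $\beta,n,d$ and $\delta\le 1/4$, the smallest error that an estimator can guarantee with probability $1-\delta$ under* (E), *with or without lookahead, is*
$$\asymp BC\sqrt h\,\min\left\{1,\ \beta^k+\sqrt{\frac{\tau(L+\ell\ln h)}n}\right\}.$$
*It is attained by GPOMDP with $n_3=0$, or else by the constant estimate $0$.*

*Proof.* By (5), the estimate $0$ has error $\lesssim BC\sqrt h$. This suffices if the minimum equals one. It also suffices if $H>\tau$, since then $\beta^k\ge3/4$. In the remaining case $h\asymp H$, and Theorem 7 matches Theorem 12. □

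Similarly, the bounds under (P) match when $H\le\tau$, $k\le\tau/4$ and $\delta\le1/d$.

To prove Theorem 12, we construct POMDPs in which the reward is decided by a majority vote of recent actions. By scaling, we may take $B=2$ and $C=1$. Under (P), let $\Phi(x)=x^{-\alpha}$. Otherwise, let $\Phi(x)=e^{-x}$ and $\alpha=1$. Set
$$\tau_0=\frac{\tau}{16(\alpha+2)}\ge1.$$
Let $m$ be the largest odd integer not exceeding $\min\{H,\tau_0\}$, so that $m\asymp h$.

The state includes an observed vector $Y_t\in\{\pm1\}^d$ and a hidden sign $W_t$. These evolve independently of each other and of the actions. The actions are $\pm1$, the policy is $\mu_u(\theta,y)\propto e^{u\theta'y}$, and we work at $\theta=0$. Call $V_t=W_tU_t$ the *vote* at time $t$. The votes are independent uniform signs, independent of the processes $Y$ and $W$, and
$$\nabla_t=U_tY_t=V_tW_tY_t.$$

The state also includes a *counter* with phases $0,1,\dots,2m$.

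- From phase $0$, it moves to phase $1$ with probability $1/(4m)$, independently of everything else, and otherwise stays.
- It then advances one phase per step. From phase $2m$ it returns to phase $0$ and clears its memory.
- In phases $1,\dots,m$, it records the current vote.
- In phases $m+1,\dots,2m$, its output is the majority of the recorded votes. In all other phases its output is $0$.

The reward $R_t$ is the output at time $t-D$, for a fixed delay $D\ge0$. The pending outputs are stored in the state.

We use three families of such POMDPs, with a parameter $0<\epsilon\le1/2$ to be chosen.

- **Family A.** Here $W_t=1$ and $D=0$. At each step, with probability $1/\tau_0$, the vector $Y_t$ is redrawn with independent coordinates. The mean of a draw is one of $0,\epsilon e_1,\dots,\epsilon e_d$, where the $e_i$ are the unit coordinate vectors.
- **Family B.** Here $Y_t=(1,\dots,1)'$ and $D=0$. The sign $W_t$ is redrawn at independent intervals of length $\Lambda$ or $\Lambda+1$, each equally likely, using a countdown stored in the state. The mean of a draw is $0$ or $\epsilon$, and
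$$\Lambda=\Bigl\lfloor\max\Bigl\{\frac\tau4,\ \frac\tau2\,\Phi^{-1}\Bigl(\frac2{\sqrt m}\Bigr)\Bigr\}\Bigr\rfloor.$$
Thus $\Lambda\gtrsim\tau\ln(eh)$ in the exponential case, and $\Lambda\gtrsim\tau h^{1/(2\alpha)}$ in the polynomial case.
- **Family C.** This is used only if $k\le\tau/4$. It is Family B with $D=k$ and $\Lambda=n$.

Keep only those configurations of the counter and pending outputs that are reachable from phase $0$ with all pending outputs zero. That configuration is reachable from every other, and has a self-loop. The state is then a product of independent irreducible aperiodic chains, so Assumption 1 holds. We start it from its stationary distribution.

Let $p_m$ be the probability that $m-1$ votes are tied. The standard bounds on the central binomial coefficient give $(2m)^{-1/2}\le p_m\le m^{-1/2}$.

**Lemma 14.** *In each family, $\nabla_\beta\eta=\gamma\,\mathbf EW_0\,\mathbf EY_0$, where $\gamma$ is common to the family and $\gamma\gtrsim\beta^D\sqrt h$.*

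*Proof.* By independence, the identity holds with $\gamma=\mathbf E\,V_0\sum_{j\ge1}\beta^{j-1}R_j$. A cycle of the counter has mean length $6m$, so $V_0$ is recorded with probability $1/6$. If it is recorded, it has correlation $p_m$ with the $m$ nonzero outputs of its cycle, which occur by time $2m-1$. All other terms have mean zero. Since $\beta\ge1-1/m$, we have $\beta^{2m-2}\ge e^{-2}$. Hence
$$\gamma\ge\frac{mp_m}{6e^2}\,\beta^D\gtrsim\beta^D\sqrt h.\qquad\square$$

**Lemma 15.** *In each family, for $i\ge\tau/2$, the law of $S^k_{t+i}$ given the entire history up to $X_t$ is within $\Phi(2i/\tau)$ of its stationary law. In Family A, the same is true of $X_{t+i}$.*

*Proof.* Put $s=t+i$ and $x=2i/\tau\ge1$. Given the history, the three objects $Y_s$, $W_s$ and $(V_s,R_{s+1},\dots,R_{s+k})$ are independent.

The law of $Y_s$ is within $e^{-i/\tau_0}$ of stationarity. From any configuration, the counter is in phase $0$ after $2m$ steps with probability at least $(1-1/(4m))^{2m}\ge1/2$. Since $D\le i/2$, a coupling argument shows that its law at time $s-D$ is within
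$$2^{-\lfloor(i-D)/(2m)\rfloor}\le2e^{-i/(8\tau_0)}$$
of stationarity. The vector $(V_s,R_{s+1},\dots,R_{s+k})$ is a function of the counter at that time and of later independent randomness, so it satisfies the same bound. These two errors total at most
$$3e^{-(\alpha+2)x}\le\Phi(x)/2.$$
This proves both claims for Family A.

For the other families, replace these two laws by their stationary versions. It remains to bound the effect of the law of $W_s$. The two window laws to be compared are both mixtures of the laws of
$$(V_sY_s,R_{s+1},\dots,R_{s+k})\quad\text{and}\quad(-V_sY_s,R_{s+1},\dots,R_{s+k}).$$
Reversing $V_s$ preserves the distribution of the votes. So the distance between these laws is at most the probability that the reversal changes one of the $k$ rewards.

In Family C this probability is zero, because of the delay. In Family B it is at most $p_m$. If $i\le\Lambda$, then $i\geq\tau/2$ and the definition of $\Lambda$ give $p_m\le m^{-1/2}\le\Phi(x)/2$. If $i>\Lambda$, the sign has been redrawn since time $t$, so $W_s$ already has its stationary law. □

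*Proof (of Theorem 12).* The mixing conditions are vacuous at lags $j<\tau$. For $j\ge\tau$, Lemma 15 with $i=j$ shows that all three families satisfy (E) or (P), according to the choice of $\Phi$. In the exponential case, it also shows that Family A satisfies (S). If $k\le\tau/4$, applying the lemma at time $t+k$, with $i=j-k\ge j/2$, gives the version with lookahead.

We now use a standard reduction to testing (see [12, Chapter 2]). Fix a family, and let $P_0,\dots,P_{d'}$ be the laws of the data under its members, with $P_0$ corresponding to mean zero. Here $d'=d$ for Family A and $d'=1$ otherwise. The expected number of draws of $Y$ or $W$ up to time $n$, including the initial one, is at most
$$M=1+n/\tau_0\ \ \text{(A)},\qquad M=2+n/\Lambda\ \ \text{(B)},\qquad M=3\ \ \text{(C)}.$$
The data are a function of these draws and of independent randomness, including the redraw times, whose law is common to the family. Each draw contributes at most $\epsilon^2$ to the Kullback–Leibler divergence. Hence $\mathrm{KL}(P_i\|P_0)\le M\epsilon^2$. Choose
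$$\epsilon=\min\Bigl\{\frac12,\ \sqrt{\frac{\ln(d'/\delta)}{8M}}\Bigr\}.$$

By Lemma 14, the targets are at pairwise sup norm distance $\gamma\epsilon$. Let $A_i$ be the event that the estimate is at distance less than $\gamma\epsilon/2$ from the $i$th target. These events are disjoint. If $P_i(A_i)\ge1-\delta$ for every $i$, then some $i\ge1$ has $P_0(A_i)\le\delta/d'$. The data processing inequality then gives
$$\mathrm{KL}(P_i\|P_0)\ge(1-\delta)\ln(d'/\delta)-\ln2\ge\tfrac14\ln(d'/\delta),$$
which contradicts the choice of $\epsilon$.

So on some member of the family, the error is at least $\gamma\epsilon/2$ with probability greater than $\delta$. For the three families, this error is at least a constant times
$$\sqrt h\min\{1,\sqrt{\tau L/n}\},\qquad\sqrt h\min\{1,\sqrt{\Lambda\ell/n}\},\qquad\sqrt h\,\beta^k.$$
The first proves the claim under (S). The largest available one proves the claims under (E) and (P). □

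## 6 LOWER BOUNDS FOR LONG TRACES

To keep the approximation error small, one often takes $H$ much larger than $\tau$. Theorem 7 then gives error $H\sqrt{L/n}$ for $\Delta$ and $\sqrt{H\tau L/n}$ for $\bar\Delta$, under (S). Neither bound can be improved for these estimates.

**Theorem 16.** *There are absolute constants $\delta_0,c_0>0$ with the following property. If $H\ge\tau$, $\delta\le\delta_0$ and $n\ge c_0HL$, there is a two-state POMDP satisfying* (S) *on which each of the inequalities*
$$\|\Delta-\nabla_\beta\eta\|_\infty\gtrsim BCH\sqrt{L/n},\qquad\|\bar\Delta-\nabla_\beta\eta\|_\infty\gtrsim BC\sqrt{H\tau L/n}$$
*holds with probability greater than $\delta$.*

*Proof.* Again take $B=2$ and $C=1$. We use the following consequence of the Paley–Zygmund inequality: if $Z$ is symmetric and $\mathbf EZ^4\le3(\mathbf EZ^2)^2$, then
$$\Pr\Bigl(Z\ge\tfrac12\sqrt{\mathbf EZ^2}\Bigr)\ge\tfrac3{32}>e^{-3}.\tag{7}$$

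Let $X_t$ be a stationary sign that is redrawn uniformly with probability $1-e^{-1/\tau}$ at each step. Let $R_t=(1+X_t)/2$. The actions lie in $\{\pm1\}^d$ and have no effect on the state. The policy is $\mu_u\propto e^{\theta'u}$, at $\theta=0$. Then (S) holds, $\eta=1/2$ and $\nabla_\beta\eta=0$. Moreover,
$$n\Delta(b)=\sum_{s<n}U_sG_s(b),\qquad G_s(b)=\sum_{t=s+1}^N\beta^{t-s-1}(R_t-b),$$
where the $U_s$ are independent uniform sign vectors, independent of the rewards.

For $t_1\le t_2\le t_3\le t_4$,
$$\mathbf EX_{t_1}X_{t_2}=e^{-(t_2-t_1)/\tau},\qquad\mathbf EX_{t_1}X_{t_2}X_{t_3}X_{t_4}=\mathbf EX_{t_1}X_{t_2}\,\mathbf EX_{t_3}X_{t_4}.$$
All coefficients and correlations are nonnegative, so the symmetric variable $G_s(\eta)$ satisfies the hypothesis of (7).

For $s<n/2$, the first $\lceil H/2\rceil$ discount weights in $G_s$ are at least $1/2$. Therefore $\mathbf EG_s(\eta)^2\gtrsim H\tau$ and $G_s(0)-G_s(\eta)\gtrsim H$. It follows that $\Pr(G_s(b)\ge\kappa)\ge3/32$, with $\kappa\asymp H$ for $b=0$ and $\kappa\asymp\sqrt{H\tau}$ for $b=\eta$.

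Fix either value of $b$, and let $n'$ count the indices $s<n/2$ with $G_s(b)\ge\kappa$. Their proportion lies in $[0,1]$ and has mean at least $3/32$, so $n'\ge n/50$ with probability at least $1/25$. Condition on a reward sequence for which this occurs.

We use a grouping argument for Rademacher sums, as in [9]. Split the indices $s<n$ into $x=\lceil L/50\rceil\le n'$ groups, each containing at least $n'/(2x)$ of the counted indices. Apply (7) independently to each group. A given coordinate of $n\Delta(b)$ is then at least $\kappa\sqrt{n'x/8}\gtrsim\kappa\sqrt{nL}$ with probability at least
$$e^{-3x}\ge e^{-3}\sqrt{\delta/d}.$$
The $d$ coordinates are conditionally independent. Removing the conditioning, we find that $\|\Delta(b)\|_\infty\gtrsim\kappa\sqrt{L/n}$ with probability $\gtrsim\min\{1,\sqrt{d\delta}\}\ge\sqrt\delta$. This probability exceeds $2\delta$ if $\delta_0$ is small enough.

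The case $b=0$ is the first claim. The second follows from the case $b=\eta$ and Inequality (6), provided $c_0$ is large enough. □
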